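# Tight Decision and Computation Tree Bounds for the One-Dimensional Min-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *(k,1)-Min-Cut* problem asks for a partition of $n$ unsorted points on a line into $k$ sets of equal size, $2\le k\le n/2$, that minimizes the total distance between points in different sets. Gonzalez and Murayama solved it by sorting, and conjectured that $\Omega(n\log n)$ time is needed for $k=2$. We prove the conjecture. For every $k$ the problem has complexity $\Theta(n\log(n/k))$ in algebraic computation trees, even for randomized algorithms that succeed with probability only $2^{-n/2000}$. We also determine the time needed to come within a factor $1+\epsilon$ of the optimum. For algorithms that never err, in algebraic computation trees or linear decision trees, it is $\Theta(n\log(2+\min\{n/k,\,1/(k\epsilon)\}))$. For randomized linear decision trees with bounded error it is $\Theta(n\log(2+\min\{n/k,\,1/(n\epsilon)\}))$.

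## 1 Introduction

Dividing a weighted graph into equal parts joined by little weight is a basic problem in circuit layout, and its simplest geometric case is that of points on a line. An instance of the *(k,1)-Min-Cut* problem is a vector $x\in\mathbb R^n$, where $n=km$ and $k,m\ge2$. A *partition* $S=(S_1,\dots,S_k)$ divides the indices into $k$ sets of size $m$. Its objective function value $f(S)$ is the sum of $|x_i-x_j|$ over the pairs in different sets. We write $f^*$ for the minimum, and call $S$ an *$\epsilon$-approximation* if $f(S)\le(1+\epsilon)f^*$.

Gonzalez and Murayama [4] showed that sorting the points and dealing them out cyclically is optimal. They also gave a linear time algorithm, due to a referee, for fixed $m$. (We follow the arguments in their Section 2; their introduction interchanges the roles of $k$ and $m$ for Min-Cut.) For $k=2$ they proved that *verifying* a given partition takes $\Omega(n\log n)$ time, and conjectured the same bound for *finding* an optimal one. They also showed that every partition is a $\frac{2}{k-1}$-approximation, in any metric space, and suggested that better approximation algorithms may exist. A later version of their paper is UCSB Technical Report 1998-25, whose full text we have not seen.

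The difficulty in the conjecture is that the algorithm may choose among at least $2^{n/2}$ optimal partitions. The verification bound concerns a partition chosen by the adversary. Similarly, the $\Omega(n\log n)$ bound of Mörig, Rautenbach, Smid and Tusch [9] for summing the elements of even rank applies to the alternating partition, but not to an arbitrary optimal one. Counting outputs gives at most $\Omega(n)$.

We use two models. An *algebraic computation tree* [2] applies $+,-,\times,/$ to inputs, real constants and earlier results, and branches on signs. A *linear decision tree* branches on the signs of arbitrary affine functions of $x$. Each leaf names a partition. The *time* is the length of the path followed, plus $n$ for writing the answer.

A randomized algorithm is a distribution over trees. It is *zero-error* if all its trees are correct on all inputs, and we then measure expected time. This includes deterministic algorithms. For other randomized algorithms we measure worst-case time, and *bounded error* means success probability at least $2/3$ on every input.

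In this paper we establish the following bounds, where
$$L(y)=\log_2(2+\min\{m,y\})\quad\text{and}\quad 1/0=\infty .$$
All implied constants are independent of $n$, $k$ and $\epsilon\ge0$.

| Solution | Algorithm | Model | Time |
|---|---|---|---|
| optimal | success probability $\ge 2^{-n/2000}$ | algebraic computation trees | $\Theta(n\log m)$ |
| $\epsilon$-approximation | zero-error | either model | $\Theta(nL(\frac1{k\epsilon}))$ |
| $\epsilon$-approximation | bounded error | linear decision trees | $\Theta(nL(\frac1{n\epsilon}))$ |

The algorithms are simple combinations of selection and stratified assignment. Our contribution is the lower bounds, each of which needs a different argument. The zero-error bound combines Ben-Or's theorem [2] with a count of grid cells in the spirit of Vitushkin's variations (see [11]). The bound for optimal solutions uses the method of leading terms of Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [7], which was extended to computation trees for recognizing arrangements and polyhedra in [5] and [6]. The last bound rests on an anti-concentration inequality for polytopes with few facets. Rademacher and Vempala [10] earlier obtained randomized lower bounds from the dispersion of $|x|^2$ on such polytopes. Our integration by parts is modelled on Mermin's classical form of Bogoliubov's inequality [8].

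## 2 One-Dimensional Problems

In this section we express the objective function in terms of imbalance, and present the algorithms. For real $t$, let $N_c(t)$ be the number of $i\in S_c$ with $x_i\le t$, and let $N=\sum_cN_c$. Define
$$V=\sum_c\Big(N_c-\frac Nk\Big)^2=\frac1k\sum_{c<c'}(N_c-N_{c'})^2,\qquad \Delta=\int V\,dt,$$
$$W=\int N(n-N)\,dt=\sum_{i<j}|x_i-x_j|.$$
Part (b) of the next lemma is essentially the characterization in [4].

**Lemma 1.**

*(a) $f(S)=(1-\frac1k)W+\Delta$. In particular, $W/2\le f^*\le W$.*

*(b) $S$ is optimal if and only if, for every $t$, the numbers $N_c(t)$ differ by at most one.*

*(c) If the points lie in an interval of length $\ell$ and $S$ is an $\epsilon$-approximation, then $\Delta\le\ell(k+\epsilon n^2)/4$.*

*Proof.* The number of pairs in different sets with $x_i\le t<x_j$ is
$$N(n-N)-\sum_cN_c(m-N_c)=\Big(1-\frac1k\Big)N(n-N)+V.$$
Integration gives (a). Given $N$, the value $V$ is least exactly when the $N_c$ differ by at most one. It is then $r(k-r)/k\le k/4$, where $r=N\bmod k$. The cyclic partition attains this minimum for all $t$ at once. Since $V$ is a right-continuous step function, (b) follows. In (c) we therefore have $\Delta\le \ell k/4+\epsilon f^*$, and $f^*\le W\le\ell n^2/4$. ∎

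Our algorithms have an integer parameter $q\ge1$. Think of the sorted input, with ties broken by index, as $m$ *rows* of $k$ consecutive points. Row $i$ has *depth* $\min\{i-1,m-i\}$. In each half of the sequence of rows, those with depth in $[2^j,2^{j+1})$ form a *layer*. We divide this layer into at most $2q$ *buckets*, each consisting of at most $\max\{1,\lfloor2^j/q\rfloor\}$ consecutive rows. Each of the two rows of depth zero is also a bucket.

The buckets can be found without sorting. Using linear time selection [3], we split the input in the middle and remove the layers from the middle outward. The remaining sizes decrease geometrically, so this takes $O(n)$ time. Within each layer we select the middle bucket boundary and recurse, for a total of $O(n\log 2q)$ time.

Algorithm *bucket-Min* divides each bucket equally among the $k$ sets in an arbitrary way. Algorithm *random-bucket-Min* divides each bucket equally, uniformly at random.

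**Theorem 2.** *Both algorithms take $O(n\log 2q)$ time and examine the input only by comparisons. Algorithm bucket-Min has $f\le(1+\frac4{kq})f^*$, and random-bucket-Min has $\mathbb Ef\le(1+\frac4{nq})f^*$. For $q=m$ both find an optimal partition.*

*Proof.* Fix $t$. Buckets lying wholly on one side of $t$ do not affect $V(t)$, and at most one bucket is split by $t$. If there is none, or if it is a single row, then $V(t)$ has its least possible value. This is always the case when $q=m$.

Otherwise the split bucket has $b\le2^j/q$ rows, all of depth at least $2^j$. Thus
$$b\le\frac mq\qquad\text{and}\qquad kb\le\frac{\min\{N,n-N\}}q\le\frac{2N(n-N)}{nq}.$$
Let $u_c\le b$ count the points of this bucket that are in $S_c$ and are at most $t$. For *bucket-Min*,
$$V\le\sum_cu_c^2\le kb^2\le \frac{2N(n-N)}{kq}.$$
For *random-bucket-Min* the $u_c$ are hypergeometric, so $\mathbb EV=\sum_c\operatorname{Var}u_c\le\sum_c\mathbb Eu_c\le kb$. Now integrate and use $W\le2f^*$. ∎

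The choice $q=\min\{m,\lceil4/(k\epsilon)\rceil\}$ gives the zero-error upper bound. By Markov's inequality applied to $f-f^*$, the choice $q=\min\{m,\lceil12/(n\epsilon)\rceil\}$ gives the bounded-error one.

## 3 Zero-Error Case

We now show that *bucket-Min* is optimal among algorithms that never err. We use Ben-Or's theorem [2] in the following form: *if a system of equations and inequalities in $r$ real variables can be evaluated with $s$ arithmetic operations and sign tests, then its solution set has $2^{O(r+s)}$ connected components.*

We apply this theorem to all the coordinate sections of the set of inputs that reach a leaf. Let $\Gamma=\{\frac12,\frac32,\dots,q-\frac12\}$.

**Lemma 3.** *Suppose that $U\subseteq\mathbb R^r$, and every section of $U$ obtained by fixing some coordinates, has at most $K$ connected components. If no point of $U\cap[0,q]^r$ has more than $h$ integer coordinates, then $|U\cap\Gamma^r|\le3^rq^hK$.*

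*Proof.* Let $x\in U\cap\Gamma^r$, and let $C$ be the closed unit cube centered at $x$. Choose $y\in U\cap C$ whose set $J$ of integer coordinates is maximal. Let $Z$ be the component of $U\cap\{z:z_J=y_J\}$ that contains $y$.

By maximality, every $z\in Z\cap C$ has $|z_i-x_i|<\frac12$ for all $i\notin J$. Hence $Z\cap C$ is both open and closed in $Z$, and equals $Z$. It follows that $Z$ determines $x_i$ for all $i\notin J$.

Given $J$, there are at most $(2q)^{|J|}$ choices of $(x_J,y_J)$, and then at most $K$ choices of $Z$. Finally, $\sum_{|J|\le h}(2q)^{|J|}\le3^rq^h$. ∎

**Theorem 4.** *In either model, every zero-error algorithm that finds an $\epsilon$-approximation takes $\Omega(nL(\frac1{k\epsilon}))$ expected time on some input.*

*Proof.* Put $q=\lfloor\frac1{10}(m^{-2}+k\epsilon)^{-1/2}\rfloor$. If $q<2$, then $L(\frac1{k\epsilon})=O(1)$ and there is nothing to prove. Otherwise $\log q=\Omega(L(\frac1{k\epsilon}))$.

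Consider a leaf at depth at most $T$ in a correct tree, and let $S$ be its output. Freeze the points of $S_1,\dots,S_{\lfloor k/2\rfloor}$ at any values in $\Gamma$. Let $U\subseteq\mathbb R^r$ be the set of values of the other $r\ge n/2$ coordinates for which the leaf is reached. Its sections have at most $K=2^{O(n+T)}$ components. For computation trees this is Ben-Or's theorem, and for linear decision trees the sections are convex.

Take a point of $U\cap[0,q]^r$ with $\nu$ integer coordinates. Let $\nu_{cz}$ be the number of points of an unfrozen set $S_c$ located at the integer $z$. For a frozen set $S_{c'}$, the function $N_{c'}$ is constant on $(z-\frac12,z+\frac12)$. Thus $D=N_c-N_{c'}$ satisfies $D(z+s)-D(z-s)\ge\nu_{cz}$ for $0<s<\frac12$, which gives
$$\int_{z-1/2}^{z+1/2}D^2\,dt\ge\frac{\nu_{cz}^2}4 .$$
Summing over $c$, $c'$ and $z\in\{0,\dots,q\}$, and using the Cauchy–Schwarz inequality, we obtain
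$$\Delta\ge\frac{\lfloor k/2\rfloor}{4k}\sum_{c,z}\nu_{cz}^2\ge\frac{\nu^2}{12k(q+1)}.$$
Lemma 1(c) now gives $\nu^2\le6q^2n^2(m^{-2}+k\epsilon)\le0.06\,n^2$. Hence Lemma 3 applies with $h=n/4$.

There are at most $q^{n/2}$ choices of the frozen values, so the leaf receives at most $2^{O(n+T)}q^{3n/4}$ inputs from $\Gamma^n$. There are at most $3^T$ leaves at depth at most $T$. The fraction of $\Gamma^n$ finished within time $n+T$ is therefore at most $2^{O(n+T)}q^{-n/4}$. So every correct tree has average time $\Omega(n\log q)$ on $\Gamma^n$. Averaging over the trees completes the proof. ∎

The case $k=2$, $\epsilon=0$ is the conjecture of [4].

## 4 Randomized Case

The preceding proof uses correctness on every input that reaches a leaf, so it does not apply when errors are allowed. We consider optimal solutions first and approximations afterward.

### Optimal solutions

Fix positive reals $\omega_1,\dots,\omega_n$ that are linearly independent over the rationals. For a nonzero polynomial $G$ and a point $p$, the *lowest term* of $G$ at $p$ is the unique nonzero term $\gamma y^a$ of $G(p+y)$ that minimizes $a\cdot\omega$. Let $J(G,p)=\{i:a_i>0\}$. The lowest term of a product is the product of the lowest terms.

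Our hard inputs have the form
$$x_i=p_i+\sigma_i\tau^{\omega_i},\qquad p\in\{1,\dots,q\}^n,\quad\sigma\in\{-1,1\}^n.\tag{1}$$
For all sufficiently small $\tau>0$, the sign of $G(x)$ is that of $\gamma\sigma^a$. It therefore depends only on the signs indexed by $J(G,p)$.

The next lemma is a version of the argument in [5] and [6] suited to our inputs. It uses the theorem of Baur and Strassen [1]: *if a polynomial in $n$ variables can be computed with $s$ operations, then it and all its first partial derivatives can be computed with $O(n+s)$ operations.*

**Lemma 5.** *If $G\ne0$ can be computed with $s$ operations $+,-,\times$, and $h>0$, then at most $2^{O(n+s)}q^{n-h}$ points $p\in\{1,\dots,q\}^n$ have $|J(G,p)|\ge h$.*

*Proof.* Fix a set $J$ with $|J|\ge h$, and fix $p_i$ for $i\notin J$. There are at most $2^nq^{n-h}$ such choices. We show that only $2^{O(n+s)}$ completions $p$ have $J(G,p)=J$.

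Substituting the fixed values in $G$ gives a polynomial $H$ in the variables indexed by $J$. Consider the system
$$\tau^{\omega_i}\,\partial_iH(x)=H(x)\qquad(i\in J).\tag{2}$$
Let $p$ be one of the completions. The lowest term $\gamma y^a$ of $G$ at $p$ survives the substitution, and $a_i\ge1$ for all $i\in J$. Put $x_i=p_i+\tau^{\omega_i}z_i$ and $H_\tau(z)=H(x)/(\gamma\tau^{a\cdot\omega})$. Then (2) becomes $\partial_iH_\tau=H_\tau$, and $H_\tau\to z^a$ coefficientwise as $\tau\to0$.

The limiting system $z^a(a_i/z_i-1)=0$ has the solution $z=a$. Its Jacobian there is diagonal, with nonzero entries $-a^a/a_i$. By the implicit function theorem, for small $\tau$ the system (2) has a nonsingular real solution that tends to $p_J$.

One sufficiently small $\tau$ therefore gives distinct isolated solutions of (2) for all the completions. By the Baur–Strassen theorem, (2) can be evaluated with $O(n+s)$ operations. By Ben-Or's theorem it has at most $2^{O(n+s)}$ isolated solutions. ∎

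**Theorem 6.** *Every randomized algebraic computation tree that finds an optimal partition with probability at least $2^{-n/2000}$ on every input takes $\Omega(n\log m)$ time.*

*Proof.* We may assume that $m$ exceeds a large constant. By carrying numerators and denominators separately, we remove divisions at a constant factor in depth. Let $T$ bound the resulting depth.

Put $q=\lfloor m/12\rfloor\ge m/24$. Let $P$ be the set of $p\in\{1,\dots,q\}^n$ in which no value occurs more than $24k$ times. There are at most $4^n$ frequency vectors, and a most even one has the largest multinomial coefficient. Hence $|P|\ge q^n/4^n$. Choose $p\in P$ and $\sigma$ independently and uniformly in (1).

Fix one tree. Take $\tau$ so small that every $\tau^{\omega_i}<\frac12$, and that every nonzero test polynomial has the sign of its lowest term on all inputs (1). For each leaf, let $G$ be the product of the nonzero test polynomials on its path. It can be computed with $O(T)$ operations. By Lemma 5 and a union bound over the leaves, the probability of reaching a leaf with $|J(G,p)|\ge n/3$ is at most $2^{O(n+T)}q^{-n/3}$.

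Now condition on $p$, on reaching a leaf for which $J=J(G,p)$ has size less than $n/3$, and on $\sigma_J$. Call the indices outside $J$ *free*. Their signs affect no test on the path, so they remain independent and uniform. Let $S$ be the output. We may suppose that $S$ is optimal for some choice of the free signs.

For $1\le j\le\lfloor k/2\rfloor$ and $1\le z\le q$, define the *cell*
$$\{i\in S_{2j-1}\cup S_{2j}:p_i=z\}.$$
Lemma 1(b), applied at $z\pm\frac12$, shows that the numbers $|\{i\in S_c:p_i=z\}|$ differ by at most two. The least of them is at most 24, so each cell has at most 52 elements.

The cells cover at least $2n/3$ indices, of which at least $n/3$ are free. There are at most $kq/2\le n/24$ cells. Consequently at least $n/3-n/12=n/4$ free indices lie in cells with three or more free indices, and there are at least $n/208$ such cells.

For such a cell, $N_{2j-1}(z)-N_{2j}(z)$ depends only on the free signs in that cell. After all but three of them are fixed, it takes four distinct values, each with probability at least $1/8$. So it lies in $\{-1,0,1\}$ with probability at most $7/8$, independently for different cells. By Lemma 1(b), $S$ is optimal with conditional probability at most $(7/8)^{n/208}\le2^{-n/1100}$.

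Thus each tree, for all sufficiently small $\tau$, succeeds with probability at most $2^{-n/1100}+2^{O(n+T)}q^{-n/3}$. Average over the trees and let $\tau\to0$ along a sequence. Fatou's lemma, applied to the failure probabilities, gives
$$2^{-n/2000}\le2^{-n/1100}+2^{O(n+T)}q^{-n/3}.$$
Since $n$ is large, $n+T=\Omega(n\log q)=\Omega(n\log m)$. ∎

### Approximate solutions

The errors forced by the inputs (1) have negligible cost. For approximations we need to force a large imbalance, and we detect it with the test function
$$F(x)=\frac1Q\sum_i\sigma_i\sin(Qx_i),\qquad w=\nabla F=(\sigma_i\cos Qx_i)_i,\tag{3}$$
where $Q\ge1$ and now $\sigma\in\{-1,0,1\}^n$. We show that a shallow linear decision tree cannot choose $\sigma$ so as to keep $F$ near zero.

Let $U=\{x:s_j(x)>0\text{ for all }j\}$ be a nonempty bounded open polytope, where each $s_j$ is affine with gradient $a_j\ne0$. For $x\in U$, let $R$ be the matrix with rows $a_j^{\mathsf T}/(Qs_j(x))$, and put
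$$\Pi=(I+R^{\mathsf T}R)^{-1}.$$
This matrix damps motion toward nearby facets. Since $\Pi^{1/2}R^{\mathsf T}R\,\Pi^{1/2}=I-\Pi$, both $\Pi^{1/2}$ and $R\Pi^{1/2}$ have operator norm at most one.

**Lemma 7.** *For every $\rho>0$,*
$$\int_{U\cap\{|F|<\rho\}}w^{\mathsf T}\Pi w\,dx\le3\rho Q\sqrt n\,\operatorname{vol}(U).$$

*Proof.* Let $v=\Pi w$. The derivative of $R$ in direction $y$ is $-Q\operatorname{diag}(Ry)R$. It follows that the Jacobian of $v$ is $v'=\Pi^{1/2}A\Pi^{-1/2}$, where $A$ is the symmetric matrix
$$A=\Pi^{1/2}\big(\nabla^2F+2Q\,R^{\mathsf T}\operatorname{diag}(Rv)R\big)\Pi^{1/2}.$$
Write $\|\cdot\|$ for the Frobenius norm. We have $\|\nabla^2F\|\le Q\sqrt n$ and $|Rv|\le|w|\le\sqrt n$. Hence $\|A\|\le3Q\sqrt n$.

Consider any locally Lipschitz field $\Pi^{1/2}u$ on $U$ such that $u$ and the divergence of the field are bounded. Since $|a_j\cdot\Pi^{1/2}u|\le Qs_j|u|$, its flux out of the polytope $\{s_j\ge\delta\text{ for all }j\}$ tends to zero with $\delta$. So its divergence has integral zero over $U$. We apply this observation twice.

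First take the field
$$(\operatorname{div}v)v-v'v=\Pi^{1/2}\big((\operatorname{tr}A)I-A\big)\Pi^{1/2}w.$$
Its divergence is $(\operatorname{div}v)^2-\operatorname{tr}(v'v')=(\operatorname{tr}A)^2-\|A\|^2$. Therefore
$$\int_U(\operatorname{div}v)^2=\int_U\|A\|^2\le9Q^2n\operatorname{vol}(U).$$

Next take the field $g(F)v$, where $g(t)=\max\{-\rho,\min\{t,\rho\}\}$. We obtain
$$\int_{U\cap\{|F|<\rho\}}w\cdot v=-\int_Ug(F)\operatorname{div}v.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

To use Lemma 7 we must show that $w^{\mathsf T}\Pi w$ is seldom small. This is where the depth of the tree enters.

**Lemma 8.** *For all $n$ and $T$ there is a number $Q$, with $1\le Q\le2^{O(1+T/n)}$, that has the following property. Label each leaf of a linear decision tree of depth at most $T$ by a vector $\sigma\in\{-1,0,1\}^n$ with at least $2n/3$ nonzero entries. Choose $x$ uniformly in $[0,1]^n$, and define $F$ by (3) using the label reached. Then*
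$$\Pr\Big[\,|F(x)|<\frac{\sqrt n}{60Q^3}\Big]\le\frac15 .$$

*Proof.* Let $M=T+2n$, and let $Q$ be a positive integer multiple of $\pi$, to be chosen below. Up to a null set, the leaves divide the cube into at most $3^T$ open polytopes. Each is defined by at most $M$ inequalities, among which we include those of the cube. Call $x$ *bad* if $w^{\mathsf T}\Pi w<n/(2Q^2)$, where $w$ and $\Pi$ belong to the leaf of $x$. We claim that the bad points have volume at most $1/10$.

We first cut the polytopes into pieces on which the slacks are nearly constant. In each polytope $U$, scale every $s_j$ to have median one under the uniform distribution on $U$. This does not change $R$. By the Brunn–Minkowski inequality, $\phi(t)=\Pr_U[s_j>t]$ is log-concave. Since $\phi(0)=1$ and $\phi(1)=\frac12$, we have $\phi(t)\ge2^{-t}\ge1-t$ on $[0,1]$, and $\phi(t)\le2^{-t}$ for $t\ge1$. Thus $e_j=\lfloor\log_2s_j\rfloor$ satisfies
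$$\mathbb E_U|e_j|\le\sum_{l\ge1}\big(2^{1-l}+2^{-2^l}\big)\le3 .$$
Discard the points with $\sum_j|e_j|>60M$. Their total volume is at most $1/20$. Group the remaining points by their leaf and their vector $(e_j)$. This produces $2^{O(M)}$ *pieces*.

Fix a nonempty piece, and let $B=\sum_j4^{-e_j}a_ja_j^{\mathsf T}$. On the piece, $B\succeq Q^2R^{\mathsf T}R\succeq I$, where the second inequality comes from the constraints $x_i>0$. Let $Z$ be the span of the eigenvectors of $B$ with eigenvalue greater than $Q^2$. There are two cases.

*Case 1: $\dim Z>n/6$.* Any two points $x,x'$ of the piece satisfy $(x-x')^{\mathsf T}B(x-x')\le M$. A ball of radius $\sqrt M$ has volume at most $e^{\pi M}\int e^{-\pi|y|^2}dy=e^{\pi M}$. So the whole piece has volume at most
$$e^{\pi M}(\det B)^{-1/2}\le e^{\pi M}Q^{-n/6}.$$

*Case 2: $\dim Z\le n/6$.* Since $\Pi\succeq(I+B/Q^2)^{-1}$, we have $w^{\mathsf T}\Pi w\ge\frac12\operatorname{dist}(w,Z)^2$. At a bad point of the piece, $w$ is therefore within $\sqrt n/Q$ of the ball of radius $\sqrt n$ in $Z$. That ball has a $(\sqrt n/Q)$-net with at most $(3Q)^{n/6}$ points.

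Keep the label $\sigma$ of the piece, and let $x$ range uniformly over the whole cube. The $w_i$ are independent. When $\sigma_i\ne0$, the variable $w_i$ has the arcsine distribution, which gives mass $O(Q^{-1/2})$ to every interval of length $1/Q$. Summing over such intervals gives $\mathbb E\exp(-Q^2(w_i-y_i)^2)=O(Q^{-1/2})$, uniformly in $y_i$. For each point $y$ of the net, Markov's inequality yields
$$\Pr\big[\,|w-y|\le2\sqrt n/Q\,\big]\le e^{4n}\,\mathbb E\,e^{-Q^2|w-y|^2}\le2^{O(n)}Q^{-n/3}.$$
So the bad points of the piece have volume at most $2^{O(n)}Q^{-n/6}$.

Summing over the pieces, the bad points have volume at most $\frac1{20}+2^{O(M)}Q^{-n/6}$. A suitable $Q=2^{O(M/n)}$ proves the claim. Finally, summing Lemma 7 over the polytopes gives
$$\Pr[\,|F|<\rho\,]\le\frac1{10}+\frac{2Q^2}n\cdot3\rho Q\sqrt n ,$$
and we take $\rho=\sqrt n/(60Q^3)$. ∎

**Theorem 9.** *Every bounded-error randomized linear decision tree that finds an $\epsilon$-approximation takes $\Omega(nL(\frac1{n\epsilon}))$ time.*

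*Proof.* Let $T$ bound the depth. By averaging, some deterministic tree of depth at most $T$ succeeds with probability at least $2/3$ for uniform $x\in[0,1]^n$. Take $Q$ from Lemma 8.

Independently of $x$, choose uniform independent signs $\xi_1,\dots,\xi_{\lfloor k/2\rfloor}$. At a leaf with output $S$, put $\sigma_i=\xi_j$ on $S_{2j-1}$ and $\sigma_i=-\xi_j$ on $S_{2j}$. If $k$ is odd, put $\sigma_i=0$ on $S_k$. Lemma 8 applies for every $\xi$.

Let $D_j=N_{2j-1}-N_{2j}$. Because the sets have equal size,
$$F(x)=-\sum_j\xi_j\int_0^1D_j(t)\cos(Qt)\,dt .$$
Since $\sum_jD_j^2\le2V$, we have $\mathbb E_\xi F^2\le2\Delta$ for every $x$. So $F^2\le20\Delta$ with probability at least $9/10$.

As $\frac13+\frac15+\frac1{10}<1$, there is a pair $(x,\xi)$ for which the tree succeeds, $|F|\ge\sqrt n/(60Q^3)$, and $F^2\le20\Delta$. By Lemma 1(c),
$$\frac n{3600\,Q^6}\le20\Delta\le5n\Big(\frac1m+n\epsilon\Big).$$
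Thus $Q^6\ge\min\{m,\frac1{n\epsilon}\}/36000$. Since $Q\le2^{O(1+T/n)}$, the theorem follows. ∎

## 5 Discussion

We showed that the sorting algorithm of [4] is optimal in algebraic computation trees whenever $k\le n^{1-\delta}$ for a fixed $\delta>0$, even against randomized algorithms. Linear time suffices for an optimal partition exactly when $n/k$ is bounded, which is the case covered by the referee's algorithm in [4].

Theorem 4 also limits how far the approximation bound $\frac2{k-1}$ of [4] can be improved without error. In either model, for each $C$ there is a $c>0$ such that a zero-error algorithm running in time $Cn$ cannot guarantee $\epsilon\le c/k$ once $n/k$ is sufficiently large. In linear time one gains only a constant factor over the guarantee for an arbitrary partition, even on the line.

Allowing errors does help for approximation. For $k=2$ and $\epsilon=1/n$, bounded-error algorithms need only $O(n)$ time, whereas zero-error algorithms need $\Omega(n\log n)$. For linear decision trees, Theorem 9 shows that this advantage has disappeared at $\epsilon=n^{-1-\delta}$ for every fixed $\delta>0$.

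Our proof of Theorem 9 uses the fact that leaves are polytopes. We do not know whether the same bound holds for bounded-error algebraic computation trees for all $\epsilon>0$.
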